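\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\sleq}{\sqsubseteq}
\newcommand{\slt}{\sqsubset}
\newcommand{\ldim}{\operatorname{ldim}}
\newcommand{\Herm}{\operatorname{Herm}}

\title{The Dimension Needed for Entailment on Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to constant factors, how large matrices must be for their Löwner order to represent a partial order on $N$ words. Feature vectors need length $\lfloor N/2\rfloor$ in the worst case. An $n\times n$ operator has $n^2$ parameters, which suggests that dimension about $\sqrt N$ should be enough. We show that it is not: some partial orders with only four levels need dimension $\Omega(N)$. On the other hand, almost all partial orders need dimension $\Theta(\sqrt{N/\log N})$. This is also the worst case over all partial orders if a small fixed fraction of the pairs may be wrong, or if entailment is graded with any strength $0<p<1$. Vectors need length $\Omega(N/\log N)$ in each of these three settings.
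\end{abstract}

\section{Introduction}
Lexical entailment arranges a vocabulary into a hierarchy: an \emph{oak} is a \emph{tree}, and a \emph{tree} is a \emph{plant}. A model of meaning accounts for such a hierarchy if its states carry a partial order in which the hierarchy embeds. The simplest choice is to give each word a vector of features and compare these coordinate by coordinate \cite{vendrov}.

In compositional distributional semantics, vectors have been replaced by density operators for this purpose \cite{balkir,bankova}. Van de Wetering \cite{wetering} put both approaches in one form. A distribution is sent to a feature vector, which is compared in the product order. A density operator is sent to a positive operator, which is compared in the Löwner order. The main example is the maximum eigenvalue order, studied further in \cite{thesis}. Both constructions have a graded version, following \cite{bankova}. One motivation given in \cite{wetering} for using operators is that they should describe entailment more finely than distributions do.

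In this paper we will measure this gain by asking what dimension is needed for a hierarchy on $N$ words. For vectors the answer is the order dimension of Dushnik and Miller \cite{dushnik}. Its maximum is $\lfloor N/2\rfloor$ for $N\geq4$ \cite{hiraguchi}, and it is $(1/4+o(1))N$ for almost all partial orders \cite{ekt}.

Less is known for operators. The Löwner order on $2\times2$ Hermitian matrices is the causal order of Minkowski space. Felsner, Fishburn and Trotter \cite{fft} proved that some finite partial order embeds in no Minkowski space of any dimension, and Meyer \cite{meyer} recently gave an explicit example. As a function of $N$, the only earlier bounds we know of are the upper bound $N/2$, from diagonal matrices, and a lower bound of order $\sqrt{N/\log N}$, from the degrees of freedom method of Alon and Scheinerman \cite{alonscheinerman}. We will show that each of these is attained, up to constants, in a different setting.

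\begin{center}
\begin{tabular}{lll}
Partial orders on $N$ words & Vectors & Operators\\ \hline
All, exactly & $\lfloor N/2\rfloor$ & $\Theta(N)$\\
Almost all, exactly & $(1/4+o(1))N$ & $\Theta(\sqrt{N/\log N})$\\
All, with $\varepsilon N^2$ errors, for fixed $0<\varepsilon<1/8$ & $\Omega(N/\log N)$ & $\Theta(\sqrt{N/\log N})$\\
All, graded with strength $0<p<1$ & $\Omega(N/\log N)$ & $\Theta(\sqrt{N/\log N})$
\end{tabular}
\end{center}

The first line is our main result and is proved in Section 3. It holds for every feature map, with no assumption of continuity or symmetry. It says that an exact operator model may need $\Omega(N^2)$ matrix entries per word where a vector model needs $N/2$ numbers. Counting degrees of freedom cannot show this. We will instead build hierarchies whose information survives when positive operators are replaced by single random vectors.

The other three lines need an $n\times n$ operator to answer $\Omega(n^2\log n)$ independent entailment questions, which is more than its number of parameters. We construct such operators in Section 4 and apply them in Section 5.

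\section{Background}
All posets that we represent are finite, and $N\geq 2$ denotes the number of elements. The \emph{height} of a poset is the largest number of elements in a chain. We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. Let $\Herm(n)$ be the space of complex Hermitian $n\times n$ matrices with the Löwner order: $A\leq B$ iff $B-A$ is positive semidefinite.

\begin{definition}
Let $(P,\sleq)$ be a poset and $A:P\to\Herm(n)$ a map. An ordered pair $(x,y)$ is an \emph{error} of $A$ if exactly one of $x\sleq y$ and $A(x)\leq A(y)$ holds. The \emph{Löwner dimension} $\ldim(P)$ is the least $n\geq1$ for which some map has no errors. For $\varepsilon>0$, $\ldim_\varepsilon(P)$ is the least $n\geq 1$ for which some map has at most $\varepsilon N^2$ errors.
\end{definition}

\begin{definition}
Let $0<p<1$. A \emph{$p$-representation} of a reflexive relation $R$ is a map $A$ into the positive semidefinite $n\times n$ matrices such that $xRy\iff pA(x)\leq A(y)$.
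\end{definition}

This is the graded entailment of \cite{bankova,wetering}. Restricting either definition to diagonal matrices gives the corresponding vector model. We can always increase $n$ by padding with zeroes. In a direct sum of maps, an inequality holds iff it holds in every summand. Working with real symmetric matrices would change the dimensions by a factor of at most two.

The Löwner dimension is the right quantity for the orders of \cite{wetering}. Suppose that states are ordered by $F(\rho)\leq F(\sigma)$, or by the reverse inequality, where $F$ takes values in $\Herm(n)$. Then every finite subposet has Löwner dimension at most $n$. Conversely, let $A:P\to\Herm(n)$ have no errors. After scaling and adding a multiple of the identity we have $0\leq A(x)\leq I$. Let $\rho_x$ be the density operator proportional to $1\oplus(I-A(x))$, and let $\rho_x^+$ be its largest eigenvalue. Then
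\[
x\sleq y\iff \rho_y/\rho_y^+\leq\rho_x/\rho_x^+ ,
\]
so $P$ embeds in the maximum eigenvalue order in dimension $n+1$. In the same way, one extra dimension lets us normalise a $p$-representation to have largest eigenvalue $1$.

We will use two standard estimates.

\medskip\noindent\textbf{Warren's bound} \cite{warren}. \emph{Let $q_1,\dots,q_M$ be real polynomials of degree at most $D$ in $\ell\leq M$ variables. The list of truth values of $q_1\geq0,\dots,q_M\geq0$ takes at most $(4eDM/\ell)^\ell$ values on $\mathbb R^\ell$.}

\medskip\noindent
Warren counts sign vectors without zeroes. The form above follows by choosing one point for each list and adding a small positive constant to every polynomial.

\medskip\noindent\textbf{Hoeffding's inequality.} \emph{For $t\geq0$, a binomial variable with $M$ trials and success probability $q$ is at most $(q-t)M$ with probability at most $\exp(-2t^2M)$.}

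\section{Exact Entailment Needs Linear Dimension}

\begin{theorem}\label{thm:linear}
\textbf{Linear Lower Bound.} For every $N$ there is a poset $P$ with $N$ elements and height at most four such that
\[
\ldim(P)>N/24000 .
\]
Moreover, there is an absolute constant $c_0>0$ such that for all $N$ and $\varepsilon>0$ some poset with $N$ elements and height at most four has $\ldim_\varepsilon(P)\geq c_0\min(N,1/\varepsilon)$.
\end{theorem}

Together with Hiraguchi's bound, this shows that the largest Löwner dimension on $N$ elements is $\Theta(N)$.

\subsection{Hierarchies built from crowns}

\begin{definition}
A \emph{table} is a map $\pi:[m]\times[m]\to\{1,2,3\}$. The poset $P_\pi$ has the $8m$ elements $s_i,u_i,a_{c,j},b_{c,j}$, where $i,c\in[m]$ and $j\in\{1,2,3\}$. Its order is generated by
\[
s_i\slt a_{c,\pi(i,c)},\qquad a_{c,j}\slt b_{c,k}\quad(j\neq k),\qquad b_{c,\pi(i,c)}\slt u_i .
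\]
We call the six elements $a_{c,j},b_{c,j}$ with a given $c$ a \emph{crown}.
\end{definition}

The height is at most four. A chain from $s_i$ to $u_i$ would have to use a relation $a_{c,j}\slt b_{c,j}$, and there is none. Hence
\begin{equation}\label{eq:nonrel}
s_i\not\sleq u_i\quad\text{for all }i.
\end{equation}

\subsection{From operators to vectors}

Call a table $\sigma$ \emph{$n$-simple} if there are vectors $v_i,g_{c,j}\in\mathbb C^n$ such that $\sigma(i,c)$ is the least $j$ that minimises $|v_i^*g_{c,j}|$. Such a table is described by $O(nm)$ real numbers, whereas a map $P_\pi\to\Herm(n)$ has $8n^2m$. The next lemma extracts from such a map a simple table that agrees with $\pi$ much less often than the chance rate of $1/3$. Sampling a Gaussian vector with a given covariance is a standard method of rank reduction, see for instance \cite{soyezhang}. The crowns are what make it applicable here.

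\begin{lemma}\label{lem:sample}
If $A:P_\pi\to\Herm(n)$ has at most $m/100$ errors, then some $n$-simple table agrees with $\pi$ in at most $0.21m^2$ entries.
\end{lemma}

\begin{proof}
Call the entry $(i,c)$ \emph{clean} if there is no error among the eight elements consisting of $s_i$, $u_i$ and crown $c$. One error affects at most $m$ entries, so all but $0.01m^2$ entries are clean.

If $(s_i,u_i)$ is not an error, then by \eqref{eq:nonrel} we can choose $v_i$ with
\[
v_i^*\bigl(A(u_i)-A(s_i)\bigr)v_i<0 .
\]
Otherwise put $v_i=0$. Let $D_{c,j}=A(b_{c,j})-A(a_{c,j})$. If crown $c$ contains no error, then for $\{j,k,l\}=\{1,2,3\}$ put
\[
G_{c,j}=D_{c,k}+D_{c,l}=\bigl(A(b_{c,k})-A(a_{c,l})\bigr)+\bigl(A(b_{c,l})-A(a_{c,k})\bigr)\geq0 .
\]
For the other crowns put $G_{c,j}=I$.

Let $(i,c)$ be clean, let $j=\pi(i,c)$, and let $k,l$ be the other two indices. We have $A(s_i)\leq A(a_{c,j})$ and $A(b_{c,j})\leq A(u_i)$. So $D_{c,j}\leq A(u_i)-A(s_i)$, which gives $v_i^*D_{c,j}v_i<0$. Since $G_{c,k}+G_{c,l}-G_{c,j}=2D_{c,j}$, the numbers $\gamma_t=v_i^*G_{c,t}v_i$ satisfy
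\begin{equation}\label{eq:triangle}
\gamma_j>\gamma_k+\gamma_l .
\end{equation}
These are finitely many strict inequalities, so they still hold after we add a small positive multiple of $I$ to every $G_{c,t}$. We may therefore assume that $\gamma_1,\gamma_2,\gamma_3>0$ at every clean entry.

Now let $g_{c,t}=G_{c,t}^{1/2}\xi_{c,t}$, where the $\xi_{c,t}$ are independent standard complex Gaussian vectors. Let $\sigma$ be the simple table given by the $v_i$ and the $g_{c,t}$. At a clean entry, the three variables $|v_i^*g_{c,t}|^2$ are independent and exponentially distributed with means $\gamma_t$. By \eqref{eq:triangle},
\[
\Pr[\sigma(i,c)=j]=\frac{\gamma_j^{-1}}{\gamma_j^{-1}+\gamma_k^{-1}+\gamma_l^{-1}}
<\frac{1}{1+(\gamma_k+\gamma_l)(\gamma_k^{-1}+\gamma_l^{-1})}\leq\frac15 .
\]
The expected number of agreements between $\sigma$ and $\pi$ is thus at most $0.2m^2+0.01m^2$, and some outcome has no more than this.
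\end{proof}

We now count simple tables, in the way that sign patterns of low rank matrices are counted in \cite{afr}.

\begin{lemma}\label{lem:table}
For every $m\geq1$ there is a table $\pi$ such that every map $P_\pi\to\Herm(n)$ with at most $m/100$ errors has $n>m/3000$.
\end{lemma}

\begin{proof}
We may assume $m\geq3000$, and by padding it is enough to rule out $n=\lfloor m/3000\rfloor$. An $n$-simple table is determined by the truth values of
\[
|v_i^*g_{c,k}|^2-|v_i^*g_{c,j}|^2\geq0\qquad(j<k).
\]
These are $3m^2$ inequalities of degree four in $8nm\leq3m^2$ real variables. The function $x\ln(6e/x)$ is increasing on $(0,1]$. So by Warren's bound the number of $n$-simple tables is at most
\[
\Bigl(\frac{6em}{n}\Bigr)^{8nm}\leq\exp\Bigl(\frac{8\ln(18000e)}{3000}\,m^2\Bigr)\leq\exp(0.029m^2).
\]
Choose $\pi$ uniformly at random. By Hoeffding's inequality, a fixed table agrees with $\pi$ in at most $0.21m^2$ entries with probability at most
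\[
\exp\bigl(-2(1/3-0.21)^2m^2\bigr)\leq\exp(-0.03m^2).
\]
Hence there is a $\pi$ that agrees with every $n$-simple table in more than $0.21m^2$ entries. Lemma~\ref{lem:sample} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For the first statement put $m=\lfloor N/8\rfloor$. We may assume $m\geq1$. Take $P_\pi$ from Lemma~\ref{lem:table} and add isolated elements until there are $N$. Then $3000\ldim(P)\geq m+1>N/8$.

For the second put $m=\lfloor\min(N/8,\,1/(25600\varepsilon))\rfloor$. It is enough to find $P$ with $\ldim_\varepsilon(P)\geq(m+1)/3000$, and again we may assume $m\geq1$. Replace each element of $P_\pi$ by an antichain of $t=\lfloor N/(8m)\rfloor\geq N/(16m)$ copies, with copies of different elements ordered as the originals are. Add isolated elements until there are $N$.

Suppose a map into $\Herm(n)$ has at most $\varepsilon N^2$ errors on this poset. Choose one copy of each element of $P_\pi$, independently and uniformly. The expected number of errors among the chosen copies is at most
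\[
\varepsilon N^2/t^2\leq256\varepsilon m^2\leq m/100 .
\]
Lemma~\ref{lem:table} therefore applies to some choice, and gives $3000n\geq m+1$.
\end{proof}

\section{Storing Many Comparisons in One Operator}
We turn to upper bounds. There are $n^2$ vectors $v\in\mathbb C^n$ for which the operators $vv^*$ are linearly independent, so a single $B\in\Herm(n)$ can give the numbers $v^*Bv$ any $n^2$ signs. To gain a further factor $\log n$ we will ask instead whether $B$ is positive on a subspace. The index $r$ in the following statement is needed only for graded entailment.

\begin{proposition}\label{prop:tests}
There is an absolute constant $C$ with the following property. For all integers $M,L\geq1$ there is a dimension
\[
n\leq\nu(M):=C\sqrt{M/\log(2M)},
\]
and there are orthogonal projections $Q_{r,s}$ and Hermitian operators $B_{r,F}$ on $\mathbb C^n$, indexed by $r\in[L]$, $s\in[M]$ and $F\subseteq[M]$, such that for all sufficiently small $\delta>0$
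\[
Q_{r',s}+\delta B_{r,F}\not\geq0\iff r'=r\text{ and }s\in F .
\]
\end{proposition}

\subsection{Two combinatorial lemmas}
An \emph{induced matching} in a graph is a set of vertex-disjoint edges whose endpoints span no other edge. The first lemma is a weak form of a result of Alon, Moitra and Sudakov \cite{ams}. The proof is their construction from codes, which we include for completeness.

\begin{lemma}\label{lem:graph}
For every $d\geq1$ there is a bipartite graph with $2\cdot4^d$ vertices and at least $16^d/4$ edges, whose edges can be partitioned into induced matchings of a common even size $k\geq2^{d/13}$.
\end{lemma}

\begin{proof}
Take two copies of $\{1,2,3,4\}^d$. Join $\alpha$ in the first to $\beta$ in the second if they agree in fewer than $d/3$ positions. A random pair agrees in $d/4$ positions on average, so by Markov's inequality at least a quarter of the pairs are edges.

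Let $W\subseteq\mathbb F_2^d$ be a maximal linear subspace whose nonzero vectors all have weight at least $d/3$. By maximality, every vector is at Hamming distance less than $d/3$ from $W$. The binary entropy of $1/3$ is less than $12/13$, so at most $2^{12d/13}$ vectors have weight less than $d/3$. Hence $k=|W|$ is a power of two with $k\geq2^{d/13}>1$.

Let $w\in W$ act on a pair $(\alpha,\beta)$ by exchanging $\alpha_t$ and $\beta_t$ wherever $w_t=1$. This action maps edges to edges. Suppose $w\neq0$ maps the edge $(\alpha,\beta)$ to $(\alpha',\beta')$. The support of $w$ contains a position where $\alpha$ and $\beta$ differ, so $\alpha'\neq\alpha$ and $\beta'\neq\beta$. On the whole support of $w$, $\alpha$ agrees with $\beta'$ and $\alpha'$ agrees with $\beta$, so neither of these pairs is an edge. The orbits are therefore induced matchings of size $k$.
\end{proof}

The second lemma will let each edge carry a logarithmic number of bits. It is close in spirit to the results of \cite{eisenstat,csikos}, where unions of simple sets gain a logarithmic factor in VC dimension.

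\begin{lemma}\label{lem:menu}
Let $q$ be a sufficiently large integer and $b=\lfloor\frac12\log q\rfloor$. There are sets $T_{f,i}\subseteq[b]$, for $f\in[2q]$ and $i\in[q]$, such that for all $F_1,\dots,F_q\subseteq[b]$ there are distinct $f(1),\dots,f(q)$ with $T_{f(i),i}=F_i$.
\end{lemma}

\begin{proof}
Choose the $T_{f,i}$ independently and uniformly. If the conclusion fails, then Hall's theorem gives some $1\leq j\leq q$, a set $J\subseteq[q]$ of size $j$, sets $F_i$ for $i\in J$, and a set $E\subseteq[2q]$ of size $j-1$, such that $T_{f,i}\neq F_i$ for all $i\in J$ and $f\notin E$.

For a given $j$ there are at most $(q\cdot2^b\cdot2q)^j$ choices of these data. Each has probability at most $(1-2^{-b})^{jq}\leq\exp(-j\sqrt q)$. The probability of failure is thus at most $\sum_{j\geq1}\bigl(2q^{5/2}\exp(-\sqrt q)\bigr)^j$, which is less than $1$ for large $q$.
\end{proof}

\subsection{The operators}

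\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Take the graph of Lemma~\ref{lem:graph}, put $q=k/2$, and let $b$ be as in Lemma~\ref{lem:menu}. To each matching in the partition attach $q$ \emph{groups}, each consisting of $b$ new points. There are half as many groups as edges. So there are constants $c_1>0$ and $d_0$ such that, for $d\geq d_0$, Lemma~\ref{lem:menu} applies and the number of points is at least $b\,16^d/8\geq c_1d\,16^d$.

Take the least $d\geq d_0$ with $c_1d\,16^d\geq M$ and identify $[M]$ with a set of points. Put $n=2\cdot4^d$. If $d>d_0$, then $d\,16^d=O(M)$ and $\log(2M)=O(d)$. If $d=d_0$, then $n$ is a constant. In both cases $n\leq\nu(M)$ for a suitable absolute $C$.

Apply Lemma~\ref{lem:menu} to each matching. For every group $i$ and every edge $f$ of its matching this gives a subset $T_{f,i}$ of the group. For each $F\subseteq[M]$ we can choose distinct edges $f(i)$, with $f(i)$ in the matching of $i$, such that $T_{f(i),i}$ is the part of $F$ in group $i$.

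Choose distinct complex numbers $\omega_{r,i}$ of modulus $1$, one for each $r\in[L]$ and each group $i$. Choose $0<\kappa<1$ larger than $\operatorname{Re}(\bar\omega\omega')$ for any two different ones. Index the standard basis of $\mathbb C^n$ by the vertices of the graph, and for an edge $f=(\alpha,\beta)$ put
\[
w_{f,\omega}=\bigl(|\alpha\rangle+\omega|\beta\rangle\bigr)/\sqrt2 .
\]
For a point $s$ in group $i$, let $V_{r,s}$ be spanned by the orthonormal vectors $w_{f,\omega_{r,i}}$, where $f$ runs over the edges in the matching of $i$ with $s\in T_{f,i}$. Let $Q_{r,s}$ be the orthogonal projection with kernel $V_{r,s}$.

Given $r$ and $F$, put $\zeta_{f(i)}=\omega_{r,i}$ for each group $i$, and $\zeta_f=0$ for the remaining edges. Define
\[
B_{r,F}=\kappa I-\sum_{f=(\alpha,\beta)}\bigl(\zeta_f|\beta\rangle\langle\alpha|+\bar\zeta_f|\alpha\rangle\langle\beta|\bigr).
\]
Consider the quadratic form of $B=B_{r,F}$ on $V_{r',s}$, where $s$ is in group $i$. Because the matching is induced, this form is diagonal in the given basis. The diagonal entry belonging to $f$ is
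\[
\kappa-\operatorname{Re}(\bar\omega_{r',i}\,\zeta_f).
\]
It is negative if $\zeta_f=\omega_{r',i}$, that is, if $r'=r$ and $f=f(i)$. It is positive otherwise. The edge $f(i)$ occurs in the basis iff $s\in T_{f(i),i}$, which holds iff $s\in F$.

So if $r'=r$ and $s\in F$, the form is negative on a vector in the kernel of $Q_{r',s}$, and $Q_{r',s}+\delta B\not\geq0$ for every $\delta>0$. In all other cases there is a $\lambda>0$ with $v^*Bv\geq\lambda\|v\|^2$ on $V_{r',s}$. For $v\in V_{r',s}$ and $u\perp V_{r',s}$ we then have
\[
(v+u)^*(Q_{r',s}+\delta B)(v+u)\geq\delta\lambda\|v\|^2-2\delta\|B\|\|v\|\|u\|+(1-\delta\|B\|)\|u\|^2 .
\]
This is nonnegative once $\delta\|B\|^2\leq\lambda(1-\delta\|B\|)$. There are finitely many indices, so every sufficiently small $\delta$ works for all of them.
\end{proof}

\section{When Operators Are Quadratically Smaller}

\begin{theorem}\label{thm:small}
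\textbf{Typical, Approximate and Graded Entailment.} Put $S(N)=\sqrt{N/\log N}$.
\begin{enumerate}
\item All but a fraction $o(1)$ of the posets on $[N]$ have Löwner dimension $\Theta(S(N))$. The maximum over the posets of height at most two is also $\Theta(S(N))$.
\item Fix $0<\varepsilon<1/8$. The maximum of $\ldim_\varepsilon$ over all posets on $[N]$ is $\Theta(S(N))$, with constants depending on $\varepsilon$.
\item Let $0<p<1$. Every reflexive relation on $[N]$ has a $p$-representation in dimension $O(S(N))$, and some partial order needs dimension $\Omega(S(N))$. The constants do not depend on $p$.
\end{enumerate}
If only diagonal matrices are allowed, each of these lower bounds becomes $\Omega(N/\log N)$.
\end{theorem}

\subsection{Counting}
The lower bounds follow the method of \cite{alonscheinerman}.

\begin{proof}[Proof of the lower bounds]
Fix $0<p\leq1$ and $n\leq N$. A Hermitian matrix is positive semidefinite iff the $n$ elementary symmetric functions of its eigenvalues are nonnegative. These are polynomials of degree at most $n$ in the entries. So the relation $pA(x)\leq A(y)$ on $[N]$ is determined by $nN^2$ inequalities of degree at most $n$ in $n^2N$ real variables. By Warren's bound there are at most $(4eN)^{n^2N}$ such relations.

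Split $[N]$ into two halves, as equal as possible. Every set of relations from the first half to the second defines a poset of height at most two, which gives $2^{\lfloor N^2/4\rfloor}$ posets. If $n^2\log(4eN)\leq N/5$, at most $2^{N^2/5}$ relations are represented. This proves the lower bounds in parts 1 and 3.

For part 2, choose one of these two-level posets uniformly. By Hoeffding's inequality, it differs from a fixed relation in at most $\varepsilon N^2$ pairs with probability at most
\[
\exp\bigl(-(\tfrac12-4\varepsilon-o(1))^2N^2/2\bigr).
\]
Approximating all of them therefore requires $n^2N\log N=\Omega(N^2)$.

For diagonal matrices there are $nN^2$ linear inequalities in $nN$ variables, and so at most $(4eN)^{nN}$ relations. The same arguments then apply with $n$ in place of $n^2$.
\end{proof}

\subsection{Layered hierarchies}

\begin{definition}
A poset is \emph{$k$-layered} if it has a partition into at most $k$ classes, and a strict partial order $\prec$ on the classes, such that for all $x\in X$ and $y\in Y$:
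\begin{enumerate}
\item If $x\slt y$, then $X\prec Y$.
\item If $X\prec Z\prec Y$ for some class $Z$, then $x\slt y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:layered}
A $k$-layered poset has Löwner dimension at most $k+2+\binom k2\nu(N)$.
\end{lemma}

\begin{proof}
We take a direct sum of monotone maps. For each pair $x\not\sleq y$ we need one summand $A$ with $A(x)\not\leq A(y)$. Let $X$ and $Y$ be the classes of $x$ and $y$.

If $X\not\preceq Y$, use the indicator function of the union of the classes $Z\succeq X$. This takes at most $k$ dimensions in total.

If $X=Y$, list the classes in a linear order extending $\prec$, and list the elements inside each class first in one order and then in its reverse. The two position functions are monotone, and one of them separates $x$ from $y$ as required.

In the remaining case $X\prec Y$, and no class lies between them. We handle all pairs in $X\times Y$ with one summand. Apply Proposition~\ref{prop:tests} with $M=N$ and $L=1$. Write $Q_x$ for the projection of $x\in X$. For $y\in Y$ write $B_y$ for the operator of the set $\{x\in X: x\not\sleq y\}$. Take $\delta$ small enough for the proposition and for $\|\delta B_y\|\leq1$, and put
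\[
A(z)=\begin{cases}
-Q_z&z\in X,\\
\delta B_z&z\in Y,\\
I&z\text{ in a class }Z\succ X\text{ with }Z\neq Y,\\
-I&\text{otherwise.}
\end{cases}
\]
For $x\in X$ and $y\in Y$ we have $A(x)\leq A(y)$ iff $x\sleq y$.

To check monotonicity, let $z\slt z'$, with classes $Z\prec Z'$. All values of $A$ lie between $-I$ and $I$, so we may assume that $z$ is not in the fourth case and $z'$ is not in the third. Then $X\preceq Z\prec Z'$, which forces $Z'=Y$. No class lies between $X$ and $Y$, so $Z=X$, and this case has been checked.
\end{proof}

\begin{proof}[Proof of the upper bound in part 1]
A poset of height at most two is $2$-layered. By the theorem of Kleitman and Rothschild \cite{kleitman} (see also \cite{bps}), all but a fraction $o(1)$ of the posets on $[N]$ consist of three antichains, with strict relations going only from earlier antichains to later ones, and with all of the first below all of the third. These posets are $3$-layered. Now apply Lemma~\ref{lem:layered}.
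\end{proof}

\subsection{Allowing errors}
The upper bound in part 2 follows from Lemma~\ref{lem:layered} and the next lemma. A closely related regularity statement for posets is given in \cite{hladky}.

\begin{lemma}
For every $0<\varepsilon<1$ there is a $K$ such that every poset on $[N]$ differs from some $K$-layered poset on $[N]$ in at most $\varepsilon N^2$ ordered pairs.
\end{lemma}

\begin{proof}
Put $\eta=\varepsilon/10$. Let $d(X,Y)$ be the fraction of the pairs in $X\times Y$ with $x\slt y$. Call $(X,Y)$ \emph{regular} if $|d(X',Y')-d(X,Y)|\leq\eta$ for all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\geq\eta|X|$ and $|Y'|\geq\eta|Y|$.

The regularity lemma for directed graphs \cite{alonshapira} gives a $K$, depending only on $\eta$, with the following property. If $N\geq K$, then $[N]$ has a partition into $k$ classes, with $1/\eta\leq k\leq K$ and sizes differing by at most one, such that all but $\eta k^2$ ordered pairs of different classes are regular. If $N<K$, the poset is already $K$-layered with singleton classes.

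Write $X\to Y$ if $X\neq Y$, the pair is regular and $d(X,Y)\geq2\eta$. Let $\prec$ be the transitive closure of $\to$. We claim that
\begin{equation}\label{eq:path}
X_0\to X_1\to\dots\to X_t\text{ with }t\geq2\quad\Longrightarrow\quad d(X_0,X_t)\geq1-2\eta .
\end{equation}
By regularity, all but $\eta|X_0|$ elements $x\in X_0$ lie below at least $\eta|X_1|$ elements of $X_1$. Suppose that $x$ lies below at least $\eta|X_j|$ elements of $X_j$. By transitivity, an element of $X_{j+1}$ that is not above $x$ is above none of these. Regularity shows that there are fewer than $\eta|X_{j+1}|$ such elements. Since $1-\eta\geq\eta$, induction proves \eqref{eq:path}.

Antisymmetry gives $d(X,X)\leq1/2$. So \eqref{eq:path} rules out cycles, and $\prec$ is a strict partial order. For $x\in X$ and $y\in Y$, define $x\slt' y$ if either some class lies strictly between $X$ and $Y$, or both $X\prec Y$ and $x\slt y$. If $x\slt'y\slt'z$, then the class of $y$ lies strictly between the other two, so $x\slt'z$. Thus $\slt'$ defines a $K$-layered poset.

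By \eqref{eq:path} we have added at most $2\eta N^2$ pairs. A pair that we removed lies inside a class, in an irregular pair of classes, or in a pair of classes of density less than $2\eta$. Each class has at most $2N/k$ elements, so these cases account for at most $2\eta N^2$, $4\eta N^2$ and $2\eta N^2$ pairs. In total at most $10\eta N^2=\varepsilon N^2$ pairs have changed.
\end{proof}

\subsection{Graded entailment}
With a strength $p<1$ there is some slack in every comparison. This lets a summand test one set of pairs while accepting all the others.

\begin{proof}[Proof of the upper bound in part 3]
Let $R$ be reflexive. Label the words by distinct binary strings of length $h=\lceil\log N\rceil$. We make one summand for each position $t\in[h]$ and each bit $\beta$. Let $X$ be the set of words with bit $\beta$ in position $t$, and let $Y$ be the other words. Every word has a prefix before position $t$ and a suffix after it.

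Apply Proposition~\ref{prop:tests} with the $L=2^{t-1}$ prefixes as the indices $r$ and the $M=2^{h-t}$ suffixes as the indices $s$. For $x\in X$ with prefix $r$ and suffix $s$ put $Q_x=Q_{r,s}$. For $y\in Y$ with prefix $r$ put $B_y=B_{r,F}$, where $F$ consists of the suffixes of those $x\in X$ that have prefix $r$ and do not satisfy $xRy$. Take $\delta$ small enough for the proposition and for $\|\delta B_y\|\leq1/2$. Define the positive definite operators
\[
A(x)=\frac{I-(1-p)Q_x}{p}\quad(x\in X),\qquad A(y)=I+(1-p)\delta B_y\quad(y\in Y).
\]
For $x,x'\in X$, $y\in Y$ and any word $z$ we have
\[
pA(x)\leq I\leq A(x'),\qquad pA(y)\leq\frac{1+p}{2}\,I\leq A(z).
\]
For the remaining pairs,
\[
A(y)-pA(x)=(1-p)(Q_x+\delta B_y).
\]
So this summand rejects precisely those pairs $(x,y)\notin R$ whose labels first differ in position $t$, with $x$ having bit $\beta$ there. Since $R$ is reflexive, every pair outside $R$ is rejected by some summand. The direct sum is therefore a $p$-representation of $R$. Its dimension is at most
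\[
2\sum_{j=0}^{h-1}\nu(2^j)=2C\sum_{j=0}^{h-1}\sqrt{\frac{2^j}{j+1}}=O(S(N)).\qedhere
\]
\end{proof}

\section{Conclusion and Further Research}
We have found the order of growth of the dimension needed for entailment based on the Löwner order. A model that must reproduce every hierarchy exactly saves at most a constant factor in dimension by using operators instead of vectors. For typical hierarchies, for approximation with a small fixed error rate, and for graded entailment, the saving is at least quadratic. In particular, the hierarchies in the first statement of Theorem~\ref{thm:linear} fit in dimension $O(\sqrt{N/\log N})$ for every strength $p<1$, and need dimension $\Omega(N)$ at $p=1$.

Several questions remain. The worst case is $\Theta(\sqrt{N/\log N})$ for height two and $\Theta(N)$ for height four, and we have not determined it for height three. Our hard hierarchies come from a random table, and it would be useful to have an explicit family. For a small error rate $\varepsilon$ there is a large gap between the lower bound in Theorem~\ref{thm:linear} and the upper bound in Theorem~\ref{thm:small}, whose constant comes from the regularity lemma.

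Finally, our lower bounds use dense hierarchies, and the margins in our constructions shrink as $N$ grows. Whether a similar saving is available for sparse taxonomies learned from noisy data is not settled by these results.

\end{document}
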